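# The Free Fisher Information Bound for Large-dimensional Matrix Factor Models with Random Loadings

Claude

*Autonomous unpublished manuscript*

Generalized Principal Component Analysis (GPCA) corrects for heteroscedasticity described by a single separable covariance matrix. This paper determines how well the factors can be estimated when there is no such description. We assume pervasive factors, uniformly distributed loading spaces, proportional dimensions $p_1\asymp p_2$, and a polynomially growing sample size $T\ge p_1^{1/2+c}$. The idiosyncratic matrices are arbitrary, apart from a spectral norm bound and weak correlation with the factors. If the singular value distribution of the noise in a given period tends to a compactly supported law $\mu$, the minimax asymptotic variance of each factor in that period is exactly $1/\Phi(\mu)$, where $\Phi$ is the free Fisher information. A closed-form estimator attains this bound without knowing $\mu$. Principal components attain it only if $\mu$ is a Marchenko–Pastur law, and their loss of efficiency can be arbitrarily large. We also obtain and attain the exact bound for the loading spaces, when $T\le p_1^{2-c}$ and the noise is an unknown, well-conditioned separable transformation of independent rotation-invariant matrices with finitely many limiting spectra of finite information. No sparsity is required.

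**Keywords:** Adaptive Estimation; Free Fisher Information; Heteroscedasticity; Matrix Factor Model.

## 1 Introduction

Principal components consistently estimate a large approximate factor model under heteroscedastic and weakly dependent errors (Bai, 2003), but they need not be efficient. The standard remedy is to estimate the error covariance and apply generalized least squares (Choi, 2012).

For matrix time series, Wang et al. (2019) introduced the model

$$X_t=RF_tC^\top+E_t,\qquad t=1,\dots,T, \tag{1.1}$$

where $X_t$ is $p_1\times p_2$ and $F_t$ is $k_1\times k_2$. Its standard estimators include $\alpha$-PCA (Chen and Fan, 2023) and projected estimation, or PE (Yu et al., 2022). He et al. (2024) proposed GPCA, which assumes $\mathrm{Cov}(\mathrm{Vec}\,E_t)=V\otimes U$, estimates sparse $U$ and $V$ by thresholding, and whitens the data. They showed that it improves on PE in certain cases. Related work treats parametric $t$ errors (Ma et al., 2024) and time-varying factor volatility with a constant idiosyncratic covariance (Gong and Jiang, 2026).

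These results do not say how much can be gained from heteroscedasticity in general. The error covariance may be dense, non-separable and different in every period, and then it cannot be estimated. We show that the singular values of a single residual matrix still carry usable information, and we determine exactly how much.

Let $p_1\le p_2$ and $p_1/p_2\to\gamma\in(0,1]$. Write $\mu_E$ for the empirical distribution of the $p_1$ singular values of $E/\sqrt{p_2}$. For a compactly supported law $\mu$ on $[0,\infty)$ with density $f$, put

$$\Phi(\mu)=\frac{\pi^2\gamma^2}{3}\int_0^\infty f(x)^3\,dx+(1-\gamma)^2\int_0^\infty\frac{f(x)}{x^2}\,dx . \tag{1.2}$$

The second term is omitted when $\gamma=1$, and $\Phi(\mu)=\infty$ if $\mu$ has no density. This is a rectangular form of the free Fisher information of Voiculescu (1993, 1998); see also Benaych-Georges (2009).

Our contributions concern pervasive factors with random loadings.

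Firstly, we show that $1/\Phi(\mu)$ is the minimax variance of a factor, over all admissible noise arrays with limiting spectrum $\mu$. No distribution, covariance structure or stationarity is assumed for the noise.

Secondly, we give an explicit estimator that attains the bound for every compactly supported $\mu$. Its asymptotic variance never exceeds that of the GPCA factor formula with the same weights. Under inverse Wishart volatility, it is within a factor of two of the infeasible estimator that observes each period's covariance. The corresponding ratio for GPCA is unbounded.

Thirdly, we consider an extension of the separable Gaussian model in which the whitened errors are independent and rotation-invariant. There we obtain matching upper and lower bounds for both factors and loadings, with $U$, $V$ and the spectra all unknown.

Several ideas are borrowed. One-step correction with an estimated score goes back to Stone (1975). Score matching is due to Cox (1985) and Hyvärinen (2005), and Feng et al. (2024) use it to minimize asymptotic variance in regression. Montanari et al. (2018) adapt to unknown i.i.d. noise in matrix denoising. Barbier et al. (2023, 2024) show the value of spectral preprocessing for a weak spike in rotation-invariant noise of known law. The integral of a cubed spectral density also appears in extensive-rank denoising (Maillard et al., 2022). For convex matrix potentials, classical Fisher information is known to converge to free Fisher information (Jekel, 2020). To our knowledge, the efficiency bounds below and their attainment are new.

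Section 2 presents the estimator and the minimax theorem for the factors. Section 3 treats unknown separable covariances and the loadings, and Section 4 concludes. All proofs are in the supplementary material.

We end with notation. Put $p=p_1$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $d$ is the Wasserstein-1 distance. We write $Y\prec y$ or $Y=O_\prec(y)$ if, for all $\eta,D>0$ and all large $p$, $P(\|Y\|>p^\eta y)\le p^{-D}$, uniformly in any indices. We normalize $R^\top R=I_{k_1}$ and $C^\top C=I_{k_2}$, so pervasive factors are of order $p$. Dividing $F_t$ by $\sqrt{p_1p_2}$ gives the usual scale.

## 2 Methodology

### 2.1 Spectral Generalized Principal Component Analysis

To first order, PE estimates $F_t$ with error $g_t=R^\top E_tC$, and its residual lacks the component $Rg_tC^\top$. For a smooth matrix map $\Psi$ and generic loadings, one expects

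$$R^\top\Psi(E_t-Rg_tC^\top)C\approx R^\top\Psi(E_t)C-b\,g_t,$$

where $b$ is the divergence of $\Psi$ divided by $p_1p_2$. Adding the left side, divided by $b$, to the PE estimate therefore cancels $g_t$. The new error has variance $\|\Psi\|_F^2/(p_1p_2b^2)$. This quantity can be estimated from one residual matrix, so it can be minimized over $\Psi$ in each period.

Let $U$ and $V$ be positive definite *working* matrices, which need not be covariances of the noise. Put $J=\lceil\log p\rceil$, $\kappa_0=0$, and $\kappa_j=(jp_2)^{-1/2}$ for $1\le j\le J$. For a $p_1\times p_2$ matrix $E$, define

$$A_j=(U+\kappa_j^2EV^{-1}E^\top)^{-1},\qquad B_j=(V+\kappa_j^2E^\top U^{-1}E)^{-1},\qquad \Psi_j=A_jEV^{-1}. \tag{2.1}$$

Thus $\Psi_0=U^{-1}EV^{-1}$ is the GPCA score, while the other $\Psi_j$ update its weights with the current residual. For $0\le j,l\le J$, set

$$b_j=\frac{\mathrm{Tr}(A_j)\mathrm{Tr}(B_j)}{p_1p_2},\qquad G_{jl}=\frac{\mathrm{Tr}(\Psi_j^\top\Psi_l)}{p_1p_2},\qquad \theta=(G+I/J)^{-1}b,$$

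$$\Psi=\sum_j\theta_j\Psi_j,\qquad a=\theta^\top b,\qquad q=\theta^\top G\theta. \tag{2.2}$$

By construction,

$$q\le a=\max_{\vartheta}\{2\vartheta^\top b-\vartheta^\top G\vartheta-\|\vartheta\|^2/J\},\qquad a\ge \frac{b_0^2}{G_{00}+1/J}. \tag{2.3}$$

**Algorithm 1 (Spectral GPCA).** *Input:* the data, $(k_1,k_2)$ and $(U,V)$.

1. Let $R_0$ and $C_0$ be the leading $k_1$ and $k_2$ orthonormal eigenvectors of $\sum_tX_tX_t^\top$ and $\sum_tX_t^\top X_t$.
2. Let $\tilde R$ and $\tilde C$ be those of $\sum_tX_tC_0C_0^\top X_t^\top$ and $\sum_tX_t^\top R_0R_0^\top X_t$. Put $\tilde F_t=\tilde R^\top X_t\tilde C$ and $\tilde E_t=X_t-\tilde R\tilde F_t\tilde C^\top$.
3. Compute $\hat\Psi_t,\hat a_t,\hat q_t$ from (2.1)–(2.2) with $E=\tilde E_t$.
4. Output $\hat F_t=\tilde F_t+\tilde R^\top\hat\Psi_t\tilde C/\hat a_t$ and $\hat S_t=\tilde R\hat F_t\tilde C^\top$.

Steps 1 and 2 are the PE method.

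### 2.2 Theoretical Results

**Assumption 2.1 (Dimensions).** The numbers $k_1,k_2$ are fixed and known, $p_1\le p_2$, and $p_1/p_2\to\gamma\in(0,1]$ as $p\to\infty$. For some fixed $c\in(0,1/2)$, $p^{1/2+c}\le T\le p^{1/c}$.

**Assumption 2.2 (Loading Matrices).** $R$ and $C$ are independent and uniformly distributed over matrices with orthonormal columns.

**Assumption 2.3 (Factors and Noise).** The matrices $F_t$ and $E_t$ are nonrandom. With $\Sigma_1=\sum_tF_tF_t^\top$ and $\Sigma_2=\sum_tF_t^\top F_t$,

1. $F_t\prec p$, and $\Sigma_i^{-1}\prec(Tp^2)^{-1}$ for $i=1,2$;
2. $E_t\prec p^{1/2}$, and $\sum_tF_t\otimes E_t\prec p^{3/2}T^{1/2}$.

**Assumption 2.4 (Working Matrices).** $U$ and $V$ are nonrandom, with eigenvalues in a fixed interval $[1/K,K]$.

Random factors and noise that are independent of the loadings are covered by conditioning. The last bound in Assumption 2.3 expresses weak correlation between factors and noise. Given the norm bounds, it holds with high probability if the noise is a martingale difference sequence conditionally on the factors. It also holds for any noise sequence if $F_t/p$ is a centered stationary Gaussian process with bounded spectral density, independent of the noise.

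Assumption 2.2 describes the loading spaces generated by i.i.d. centered Gaussian loadings. Some condition of this kind is necessary. If the noise could depend freely on the loadings, a term $RhC^\top$ with $\|h\|\asymp p^{1/2}$ could be moved between signal and noise without changing the data or the limiting spectrum.

Let $H_1$ and $H_2$ be the orthogonal polar factors of $R^\top\tilde R$ and $C^\top\tilde C$, and put $\Delta_t=H_1\hat F_tH_2^\top-F_t$. A subscript $t$ without a hat refers to (2.1)–(2.2) evaluated at $E_t$.

**Theorem 2.1.** *Suppose Assumptions 2.1–2.4 hold, and let $s_t^2=q_t/a_t^2$. On a suitable probability space, there are $c'>0$ and matrices $Z_t$, each with i.i.d. $N(0,1)$ entries, such that, uniformly in $t$,*

$$\Delta_t=s_tZ_t+O_\prec(p^{-c'}),\qquad \mathbb E\|\Delta_t\|_F^2=k_1k_2s_t^2+o(1),\qquad \hat q_t/\hat a_t^2=s_t^2+O_\prec(p^{-c'}).$$

*Moreover, $s_t^2\le 1/a_t\le G_{t,00}/b_0^2+O(1/J)$.*

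The ratio $G_{t,00}/b_0^2$ is the first-order variance of the GPCA factor formula with weights $U,V$ and the true loadings. For $U=I$ and $V=I$, it is the PE variance $\int x^2d\mu_{E_t}$. The correction is therefore asymptotically harmless, and it comes with a standard error for each period. The next theorem is our main result.

**Theorem 2.2.** *Suppose Assumptions 2.1 and 2.2 hold. Fix $t$ and any compactly supported law $\mu$ on $[0,\infty)$.*

1. *If Assumption 2.3 holds and $\mu_{E_t}\to\mu$ weakly, then Algorithm 1 with $U=I$ and $V=I$ satisfies*
$$\limsup\,\mathbb E\|\Delta_t\|_F^2\le k_1k_2/\Phi(\mu).$$
2. *Let $\Phi(\mu)<\infty$. For any sequence of estimators $\check F_t$, even one that knows $R$, $C$ and $\mu$, there are arrays satisfying Assumption 2.3 and $\max_sd(\mu_{E_s},\mu)\to0$ for which*
$$\liminf\,\mathbb E\|\check F_t-F_t\|_F^2\ge k_1k_2/\Phi(\mu).$$

*If $T\ge p^{1+c}$, both statements also hold for the common component $RF_tC^\top$ under squared Frobenius loss, with the upper bound attained by $\hat S_t$.*

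The theorem also determines when the classical rate can be beaten. The minimax risk tends to zero exactly when $\Phi(\mu)=\infty$. This happens, for example, when $\mathrm{rank}(E_t)/p_1$ stays bounded away from one.

**Proposition 2.1.** *Let $\mu$ be compactly supported with $\sigma^2=\int x^2d\mu>0$. Then $\sigma^2\Phi(\mu)\ge1$, with equality if and only if $x^2/\sigma^2$ has the Marchenko–Pastur law of ratio $\gamma$ under $\mu$. If $x_*$ is a median of $\mu$, then $1/\Phi(\mu)\le24x_*^2/(\pi\gamma)^2$.*

The first statement is the free Cramér–Rao inequality (Voiculescu, 1993; Benaych-Georges, 2009). It shows that PE can be efficient only when the noise has the spectrum of white noise. The second shows that the optimal variance is controlled by the median singular value, whereas the PE variance is the mean square.

**Example 1 (Inverse Wishart Volatility).** Let $E_t=U_t^{1/2}N_t$. Here $N_t$ is standard Gaussian, and $\nu U_t^{-1}$ is an independent standard Wishart matrix with $\nu$ degrees of freedom, where $\nu/p_2\to\tau>\gamma$. The unconditional covariance is a multiple of the identity, so Oracle GPCA reduces to PE. The asymptotic variances of an entry of $F_t$ are as follows.

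| Oracle GPCA | Algorithm 1 (at most) | Infeasible least squares weighted by $U_t^{-1}$ |
|---|---|---|
| $\dfrac{\tau}{\tau-\gamma}$ | $\dfrac1{\Phi(\mu)}=\dfrac{1+\tau}{1+\tau-\gamma}$ | $1$ |

As $\tau\downarrow\gamma$, the first diverges while the second stays below $1+\gamma\le2$. Each entry of $E_t$ is asymptotically normal, so the gain does not come from heavy marginal tails.

## 3 Data-driven Spectral Generalized Principal Component Analysis

We now learn the working matrices and correct the loadings as well. Put

$$\hat U=\frac{p_1\sum_t\tilde E_t\tilde E_t^\top}{\sum_t\|\tilde E_t\|_F^2},\qquad \hat V=\frac{p_2\sum_t\tilde E_t^\top\tilde E_t}{\sum_t\|\tilde E_t\|_F^2},$$

with eigenvalues clipped to $[1/J,J]$.

**Algorithm 2 (Data-driven Spectral GPCA).** Run Algorithm 1 with $(\hat U,\hat V)$ in Step 3. In addition, output

$$\hat R=\tilde R+\frac{\mathrm{Tr}(\hat U^{-1})}{p_1}\,\hat U\Big(\sum_t\hat\Psi_t\tilde C\tilde F_t^\top\Big)\Big(\sum_t\hat a_t\tilde F_t\tilde F_t^\top\Big)^{-1},$$

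$$\hat C=\tilde C+\frac{\mathrm{Tr}(\hat V^{-1})}{p_2}\,\hat V\Big(\sum_t\hat\Psi_t^\top\tilde R\tilde F_t\Big)\Big(\sum_t\hat a_t\tilde F_t^\top\tilde F_t\Big)^{-1}.$$

**Assumption 3.1 (Persistent and Transient Heteroscedasticity).** $E_t=U^{1/2}N_tV^{1/2}$, where the unknown $U,V$ satisfy Assumption 2.4, $\mathrm{Tr}\,U=p_1$ and $\mathrm{Tr}\,V=p_2$. The $N_t$ are independent of each other and of $(R,C)$. The law of each $N_t$ is invariant under left and right orthogonal transformations, and $\max_t\|N_t\|\le p^{1/2+o(1)}$ surely. The factors are nonrandom and satisfy Assumption 2.3(1), and $T\le p^{2-c}$.

**Assumption 3.2 (Spectral Regimes).** There are laws $\mu_1,\dots,\mu_T$, taken from a fixed finite set of compactly supported laws with finite $\Phi$, such that $\max_td(\mu_{N_t},\mu_t)$ is bounded by a nonrandom null sequence.

The matrices $U,V$ describe persistent heteroscedasticity, as in GPCA. The spectrum of $N_t$ describes heteroscedasticity whose directions change between periods. Neither the regimes nor their timing is known. Gaussian $N_t$ are covered after conditioning on their singular values, outside an event of vanishing probability.

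Write $\bar u=\mathrm{Tr}(U^{-1})/p_1$, $\bar v=\mathrm{Tr}(V^{-1})/p_2$ and $\Phi_t=\Phi(\mu_t)$. Let $\ell(\hat R,R)=\|(I-RR^\top)\hat P\|_F^2$, where $\hat P$ projects onto the estimated $k_1$-dimensional loading space, and define $\ell(\hat C,C)$ likewise. Put

$$\mathcal R_{F,t}=\frac{k_1k_2}{\bar u\bar v\,\Phi_t},\qquad \mathcal R_R=\frac{p_1}{\bar v}\mathrm{Tr}\Big[\Big(\sum_t\Phi_tF_tF_t^\top\Big)^{-1}\Big],\qquad \mathcal R_C=\frac{p_2}{\bar u}\mathrm{Tr}\Big[\Big(\sum_t\Phi_tF_t^\top F_t\Big)^{-1}\Big].$$

**Theorem 3.1.** *Under Assumptions 2.1, 2.2, 3.1 and 3.2, Algorithm 2 satisfies*

$$\mathbb E\|\Delta_t\|_F^2\le(1+o(1))\mathcal R_{F,t},\qquad \mathbb E\,\ell(\hat R,R)\le(1+o(1))\mathcal R_R,\qquad \mathbb E\,\ell(\hat C,C)\le(1+o(1))\mathcal R_C.$$

**Theorem 3.2.** *For all $U,V,(F_t),(\mu_t)$ allowed in Theorem 3.1, there is a law of $(N_t)$ satisfying its assumptions under which the following hold, even for estimators that know $U$, $V$ and that law.*

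1. *Every estimator of the row loading space has risk at least $(1-o(1))\mathcal R_R$, and every estimator of the column loading space has risk at least $(1-o(1))\mathcal R_C$.*
2. *Every estimator of $F_t$, even given $R$ and $C$, has maximal risk at least $(1-o(1))\mathcal R_{F,t}$ over entrywise perturbations of $F_t$ of size at most $\log p$.*

When all $\mu_t$ equal $\mu$, the mean squares of the leading terms of Oracle GPCA exceed these bounds by a factor of at least $\sigma^2\Phi(\mu)-o(1)$. Algorithm 2 thus matches that oracle for Gaussian noise and improves on it for every other spectral shape allowed here. If $U$ and $V$ are identity matrices, the risks do not depend on $(R,C)$, so Theorem 3.1 then holds for fixed loadings too.

## 4 Discussion

For pervasive factors with random loadings, free Fisher information is the exact efficiency bound for the factors among noise arrays with a given spectrum. A one-step correction of PE attains it. The same functional governs the loadings in the model of Section 3.

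The loading results use independence and rotation invariance, and we do not determine the loading bound for arbitrary noise. Weak factors, unbalanced dimensions and noise with pervasive singular values are also outside our theory. The results are asymptotic, and their finite-sample accuracy has not been examined.

# Supplementary Material

## A Preliminaries

Put
$$\varepsilon=T^{-1/2}+p^{-1/2},\qquad \omega=p^{1/2}\varepsilon^2,\qquad m=p^{3/2}T^{1/2},\qquad P_\perp=I-RR^\top.$$
Then $\varepsilon\le\omega\le4p^{-c}$. Powers of $J$ and union bounds over $t$ are absorbed by $\prec$. The algorithms are equivariant under changes of basis in $\tilde R$ and $\tilde C$, so we take $H_1=I$ and $H_2=I$.

We use three standard facts.

**(F1)** If $M$ is independent of $C$, then $C^\top MC=p_2^{-1}\mathrm{Tr}(M)I+O_\prec(p^{-1/2}\|M\|)$. If instead $M$ has boundedly many rows, then $MC\prec p^{-1/2}\|M\|$. The same holds for $R$. This follows by writing $C=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ with $\Gamma$ Gaussian and using the tail bounds for Gaussian linear and quadratic forms.

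**(F2)** $\sum_tE_tMF_t^\top\prec m\|M\|$ for every $p_2\times k_2$ matrix $M$, even a data-dependent one, and likewise after transposition. This is Assumption 2.3(2) in vectorized form.

**(F3)** Suppose $M_t\prec y$ and the joint law of $(M_t)$ is unchanged by flipping the sign of any term. Then $\sum_tM_t\prec T^{1/2}y$. The same holds for independent centered terms that are surely bounded by $p^{o(1)}y$. Both statements follow from the matrix Hoeffding inequality (Tropp, 2012).

The two lemmas of Section B also allow random noise that is independent of $(R,C)$ and satisfies the bounds in Assumption 2.3.

## B Proof of Theorem 2.1

Define
$$\Lambda_1=\sum_sE_sCF_s^\top\Sigma_1^{-1},\qquad \Lambda_2=\sum_sE_s^\top RF_s\Sigma_2^{-1},\qquad x_t=\Lambda_1F_t,\qquad y_t=\Lambda_2F_t^\top.$$
By (F1) and (F2), $\Lambda_i\prec(Tp)^{-1/2}$, both $x_t$ and $y_t$ are $O_\prec((p/T)^{1/2})$, and $g_t\prec1$. Note that $x_t$ does not involve $R$, and $y_t$ does not involve $C$.

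**Lemma B.1.** *We have $\tilde R=R+\Lambda_1+O_\prec(\varepsilon/p)$, $\tilde C=C+\Lambda_2+O_\prec(\varepsilon/p)$ and $\tilde F_t=F_t+g_t+O_\prec(\varepsilon)$. The matrix $D_t=E_t-\tilde E_t$ has rank at most $2k_1$, and*

$$D_t=x_tC^\top+Ry_t^\top+Rg_tC^\top+O_\prec(\varepsilon)\prec p^{1/2}\varepsilon. \tag{B.1}$$

*Proof.* Let $\delta=\varepsilon p^{-1/2}$. By (F2),
$$\sum_tX_tX_t^\top-R\Sigma_1R^\top\prec m+Tp=Tp^2\delta.$$
After polar alignment, the Davis–Kahan theorem gives $R_0-R\prec\delta$ and $R^\top R_0=I+O_\prec(\delta^2)$. The same bounds hold for $C_0$.

The matrix $M=\sum_tX_tC_0C_0^\top X_t^\top$ also equals $R\Sigma_1R^\top+O_\prec(Tp^2\delta)$. Hence $\tilde R-R\prec\delta$ and $R^\top\tilde R=I+O_\prec(\delta^2)$. The eigenvector equation then yields
$$P_\perp\tilde R=P_\perp M\tilde R(\tilde R^\top M\tilde R)^{-1}=P_\perp MR\,\Sigma_1^{-1}+O_\prec(\delta^2).$$
Since $R^\top X_tC_0=F_t+O_\prec(1)$, (F2) gives
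$$P_\perp MR=P_\perp\sum_tE_tC_0(R^\top X_tC_0)^\top=P_\perp\sum_tE_tCF_t^\top+O_\prec(m\delta+Tp^{1/2}).$$
Therefore $P_\perp\tilde R=P_\perp\Lambda_1+O_\prec(\varepsilon/p)$. Also $R^\top\Lambda_1\prec p^{-1}T^{-1/2}$ by (F1). This proves the expansion of $\tilde R$, and that of $\tilde C$ is symmetric.

Finally,
$$\tilde F_t=(\tilde R^\top R)F_t(C^\top\tilde C)+\tilde R^\top E_t\tilde C=F_t+g_t+O_\prec(p\delta^2+p^{1/2}\delta),$$
and the remainder is $O_\prec(\varepsilon)$. Substituting the three expansions into $D_t=\tilde R\tilde F_t\tilde C^\top-RF_tC^\top$ gives (B.1). ∎

**Lemma B.2.** *Let $((E_t),U,V)$ be independent of $(R,C)$, with $U,V,U^{-1},V^{-1}\prec1$. Suppose Step 3 uses positive definite matrices within $O_\prec(\varepsilon^2)$ of $U$ and $V$. Then $\hat a_t-a_t\prec\varepsilon^2$, $\hat q_t-q_t\prec\varepsilon^2$, and*

$$\hat\Psi_t\tilde C=\Psi_tC-W_t(x_t+Rg_t)+\sum_j\theta_{tj}\kappa_j^2\,\Psi_{tj}C\,x_t^\top\Psi_{tj}C+O_\prec(\omega), \tag{B.2}$$

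*where $W_t=\sum_j\theta_{tj}\,p_2^{-1}\mathrm{Tr}(B_{tj})A_{tj}$.*

*Proof.* We drop the index $t$. Block inversion gives
$$\begin{pmatrix}U&\kappa_jE\\-\kappa_jE^\top&V\end{pmatrix}^{-1}=\begin{pmatrix}A_j&-\kappa_j\Psi_j\\\kappa_j\Psi_j^\top&B_j\end{pmatrix}. \tag{B.3}$$
The matrix being inverted has symmetric part $\mathrm{diag}(U,V)$. Its inverse therefore has norm at most $\max(\|U^{-1}\|,\|V^{-1}\|)$, for every $E$.

By the resolvent identity, changing $U,V$ by $O_\prec(\varepsilon^2)$ changes $A_j,B_j,b,G$ by $O_\prec(\varepsilon^2)$, and $\Psi_j$ by $O_\prec(\omega)$. Replacing $E$ with $E-D$ changes $A_j$, $B_j$ and $p^{-1/2}\Psi_j$ by matrices of bounded rank and norm $O_\prec(\varepsilon)$. It therefore changes $b$ and $G$ by $O_\prec(\varepsilon/p)$. Since $\|(G+I/J)^{-1}\|\le J$, we obtain $\theta\prec1$ and $\hat\theta-\theta\prec\varepsilon^2$. This proves the claims about $a$ and $q$.

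Applying the resolvent identity twice in (B.3) gives
$$\Psi_j(E-D)=\Psi_j-A_jDB_j+\kappa_j^2\Psi_jD^\top\Psi_j+O_\prec(\kappa_j\|D\|^2).$$
The remainder is $O_\prec(\omega)$, and for $j=0$ the formula is exact. Multiply on the right by $\tilde C$. Replacing $\tilde C$ with $C$ costs $O_\prec(\varepsilon)$.

By (F1),
$$C^\top B_jC=p_2^{-1}\mathrm{Tr}(B_j)I+O_\prec(p^{-1/2}),\qquad y^\top B_jC\prec T^{-1/2},\qquad R^\top\Psi_jC\prec1.$$
Inserting (B.1) now gives
$$A_jDB_jC=p_2^{-1}\mathrm{Tr}(B_j)A_j(x+Rg)+O_\prec(\varepsilon),$$
$$\kappa_j^2\Psi_jD^\top\Psi_jC=\kappa_j^2\Psi_jC\,x^\top\Psi_jC+O_\prec(\varepsilon).$$
Sum over $j$ with weights $\hat\theta_j$. Replacing $\hat\theta$ with $\theta$ costs $O_\prec(\omega)$, and (B.2) follows. ∎

*Proof of Theorem 2.1.* Multiply (B.2) on the left by $\tilde R^\top$, which can be replaced with $R^\top$ at cost $O_\prec(\varepsilon)$. Since $\mathrm{Tr}(W_t)=p_1a_t$, (F1) gives
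$$R^\top W_tR=a_tI+O_\prec(p^{-1/2}),\qquad R^\top W_tx_t\prec T^{-1/2}.$$
The sum over $j$ contributes $O_\prec(T^{-1/2})$, because $R^\top\Psi_{tj}C\prec1$ and $\kappa_j^2\|x_t\|\|\Psi_{tj}\|\prec T^{-1/2}$. Thus
$$\tilde R^\top\hat\Psi_t\tilde C=R^\top\Psi_tC-a_tg_t+O_\prec(\omega).$$
By (2.3), $1/a_t\prec1$. The term $g_t$ in Lemma B.1 therefore cancels, leaving

$$\Delta_t=R^\top\Psi_tC/a_t+O_\prec(\omega). \tag{B.4}$$

The leading term has mean squared norm exactly $k_1k_2s_t^2$. The estimator is surely bounded by a power of $p$, again by (2.3). Exceptional events thus contribute $o(1)$, which proves the risk formula.

For the normal approximation, write $\Psi_tC/(a_t\sqrt{p_1})=Q_tS_t$ in polar form, and write $R=\Gamma(\Gamma^\top\Gamma)^{-1/2}$. By (F1), $S_t^2=s_t^2I+O_\prec(p^{-1/2})$, so $S_t=s_tI+O_\prec(p^{-1/4})$. Also $\Gamma^\top\Gamma/p_1=I+O_\prec(p^{-1/2})$. The matrix $Z_t=\Gamma^\top Q_t$ is standard Gaussian, because $Q_t$ is independent of $\Gamma$. The remaining claims follow from Lemma B.2 and (2.3). ∎

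## C Proofs of Theorem 2.2(1), Proposition 2.1 and Example 1

We use the following theorem. Sufficiency is due to Voiculescu (1993, 1998) and necessity to Belinschi and Bercovici; see Mingo and Speicher (2017, Chapter 8).

*For a compactly supported law $\nu$ on $\mathbb R$, let*
$$\mathcal L_0(\psi)=\iint\frac{\psi(x)-\psi(y)}{x-y}\,d\nu(x)\,d\nu(y).$$
*There is $\xi\in L^2(\nu)$ with $\mathcal L_0(\psi)=\int\xi\psi\,d\nu$ for all polynomials $\psi$ if and only if $\nu$ has a density $\varrho\in L^3$. In that case $\int\xi^2d\nu=\frac{4\pi^2}{3}\int\varrho^3$.*

Take $\nu$ to be the symmetrization of $\mu$, so that $\varrho(x)=f(|x|)/2$ when $f$ exists. For odd $C^1$ functions on a symmetric interval containing its support, define
$$\mathcal L(\psi)=\gamma\mathcal L_0(\psi)+(1-\gamma)\int\frac{\psi(x)}x\,d\nu.$$
For $\tau>0$, let $\psi_\tau(x)=x/(1+x^2/\tau)$ and $w_\tau=\int(1+x^2/\tau)^{-1}d\mu$. The divided difference of $\psi_\tau$ is $(1-xy/\tau)/\{(1+x^2/\tau)(1+y^2/\tau)\}$. Hence

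$$\mathcal L_0(\psi_\tau)=w_\tau^2,\qquad \mathcal L(\psi_\tau)=w_\tau(1-\gamma+\gamma w_\tau). \tag{C.1}$$

**Lemma C.1.** *We have $\Phi(\mu)=\sup\{2\mathcal L(\psi)-\int\psi^2d\mu\}$, where $\psi$ ranges over the span of $\psi_1,\psi_2,\dots$. If $\Phi(\mu)<\infty$, then $\mathcal L$ is represented in $L^2(\mu)$ by $\psi^\mu=\gamma\xi+(1-\gamma)/x$, and $\int(\psi^\mu)^2d\mu=\Phi(\mu)$.*

*Proof.* The map $z\mapsto x/(1+zx^2)$ is analytic near zero, with values in $C^1$. A continuous linear functional that vanishes on it at every $z=1/j$ must vanish on all its Taylor coefficients, and so on all odd polynomials. By the Hahn–Banach theorem, the span is dense in the odd $C^1$ functions. The supremum, which we call $\Phi^*$, is therefore the squared $L^2(\nu)$ norm of the functional $\mathcal L$, possibly infinite.

Put $\phi_\tau=x/(x^2+\tau)$ and $I_\tau=\int(x^2+\tau)^{-1}d\nu$. Suppose first that $\Phi^*<\infty$. We have $\mathcal L(\phi_\tau)\ge(1-\gamma)I_\tau$ and $\int\phi_\tau^2d\nu\le I_\tau$, so $(1-\gamma)^2I_\tau\le\Phi^*$. If $\gamma<1$, letting $\tau\downarrow0$ shows that $1/x\in L^2(\nu)$. For every $\gamma$, it follows that $\mathcal L_0$ is $L^2$-bounded on odd polynomials, and it vanishes on even ones by symmetry. The quoted theorem gives $\varrho\in L^3$, so $\Phi(\mu)<\infty$.

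Conversely, suppose $\Phi(\mu)<\infty$. Then $\xi$ exists and is odd, and $\psi^\mu$ represents $\mathcal L$. When $\gamma<1$,
$$\int\frac{\xi}{x}\,d\nu=\lim_{\tau\downarrow0}\mathcal L_0(\phi_\tau)=\lim_{\tau\downarrow0}\tau I_\tau^2=0.$$
Thus $\Phi^*=\gamma^2\int\xi^2d\nu+(1-\gamma)^2\int x^{-2}d\nu$, which is (1.2). ∎

*Proof of Theorem 2.2(1).* Take $U=I$ and $V=I$. For fixed $j,l\ge1$, weak convergence and (C.1) give $b_j\to\mathcal L(\psi_j)$ and $G_{jl}\to\int\psi_j\psi_l\,d\mu$. Insert any fixed, finitely supported $\vartheta$ with $\vartheta_0=0$ into (2.3), and apply Lemma C.1. This gives

$$\liminf a_t\ge\Phi(\mu). \tag{C.2}$$

The result now follows from Theorem 2.1. For the common component, Lemma B.1 gives $\hat S_t-RF_tC^\top=R\Delta_tC^\top+O_\prec((p/T)^{1/2}+\varepsilon)$. ∎

*Proof of Proposition 2.1.* Since $\mathcal L(x)=1$, the Cauchy–Schwarz inequality gives $\sigma^2\Phi\ge1$, with equality exactly when $\psi^\mu=x/\sigma^2$. By (C.1), this is equivalent to
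$$\sigma^2w_\tau(1-\gamma+\gamma w_\tau)=\tau(1-w_\tau)\quad\text{for all }\tau>0.$$
This is the Marchenko–Pastur equation for the Stieltjes transform $w_\tau/\tau$ of the law of $x^2$ at $-\tau$. The median bound follows from Hölder's inequality, $\frac18\le(\int_0^{x_*}f)^3\le x_*^2\int f^3$. ∎

*Calculation for Example 1.* Here $\nu$ again denotes the degrees of freedom. The limiting law $\mu$ exists and is compactly supported (Wachter, 1980). The density of $E_t$ is proportional to $\det(I+EE^\top/\nu)^{-(\nu+p_2)/2}$, so its negative score is $(1+p_2/\nu)(I+EE^\top/\nu)^{-1}E$.

The derivative computed in Lemma B.2 shows that $\Psi_j$ has divergence $p_1p_2b_j-\kappa_j^2\|\Psi_j\|_F^2$. Integrating by parts and passing to the limit gives $\mathcal L(\psi_j)=(1+1/\tau)\int\psi_j\psi_\tau\,d\mu$. Thus $\psi^\mu=(1+1/\tau)\psi_\tau$.

The identity $\mathcal L(x)=1$ forces $w_\tau=\tau/(1+\tau)$. Then (C.1) gives $\Phi=\mathcal L(\psi^\mu)=1-\gamma/(1+\tau)$. The other two entries of the table follow from $\mathbb EU_t=\nu I/(\nu-p_1-1)$ and $\mathbb EU_t^{-1}=I$. ∎

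## D Proof of Theorem 3.1

Condition on the singular values of all $N_t$. Assumption 2.3(2) holds by (F3).

**Step 1: the working matrices.** Define $U_*$ and $V_*$ as $\hat U$ and $\hat V$, but from $E_t$ and without clipping. They do not involve the loadings, and they are unchanged by sign flips of the $E_t$. We have $\mathbb E(E_tE_t^\top)=p_2\sigma_t^2U$, where $\sigma_t^2=\int x^2d\mu_{N_t}$ is bounded away from zero. Hence $U_*-U\prec T^{-1/2}$ by (F3).

By (B.1) and (F2),
$$\sum_tE_tD_t^\top=\Big(\sum_tE_tCC^\top E_t^\top\Big)RR^\top+O_\prec(p+Tp^{1/2}\varepsilon).$$
Given $C$, the bracket is a sum of independent positive semidefinite matrices, each of norm $O_\prec(p)$ and with mean $O_\prec(1)$. The matrix Chernoff inequality (Tropp, 2012) bounds it by $O_\prec(T+p)$. Also $\sum_tD_tD_t^\top\prec Tp\varepsilon^2$.

It follows that $\hat U-U_*\prec\varepsilon^2$, and clipping is inactive outside a negligible event. The same holds for $\hat V$. Lemma B.2 and (B.4) therefore apply with working matrices $(U_*,V_*)$, to which unhatted quantities now refer.

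**Step 2: independent approximations.** A superscript $N$ denotes evaluation at $(N_t,I,I)$. Evaluated at $(E_t,U,V)$, the matrices in (2.1) are
$$A^\circ_{tj}=U^{-1/2}A^N_{tj}U^{-1/2},\qquad B^\circ_{tj}=V^{-1/2}B^N_{tj}V^{-1/2},\qquad \Psi^\circ_{tj}=U^{-1/2}\Psi^N_{tj}V^{-1/2}.$$
For an $n\times n$ Haar orthogonal matrix $O$ with $n\asymp p$ and a symmetric $M_1$, applying (F1) to each eigenvector of $M_1$ gives
$$\mathrm{Tr}(M_1OM_2O^\top)=\mathrm{Tr}(M_1)\mathrm{Tr}(M_2)/n+O_\prec(p^{1/2}\|M_1\|\|M_2\|).$$
Apply this to the two Haar factors of $N_t$, and combine it with Step 1 and (B.3). We obtain
$$(b_t,G_t)=\bar u\bar v\,(b_t^N,G_t^N)+O_\prec(\varepsilon).$$

Let $\theta_t^\circ,a_t^\circ,q_t^\circ$ be the nonrandom values in (2.2) computed from $\bar u\bar v(b_t^N,G_t^N)$. Put
$$\Psi_t^\circ=\sum_j\theta^\circ_{tj}\Psi^\circ_{tj},\qquad W_t^\circ=\bar v\sum_j\theta^\circ_{tj}\,p_2^{-1}\mathrm{Tr}(B^N_{tj})A^\circ_{tj}.$$
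These are independent across $t$, and

$$a_t-a_t^\circ\prec\varepsilon,\qquad W_t-W_t^\circ\prec\varepsilon,\qquad \Psi_t-\Psi_t^\circ\prec p^{1/2}\varepsilon,\qquad \mathbb EW_t^\circ=a_t^\circ U^{-1}/\bar u. \tag{D.1}$$

The argument for (C.2) gives $a_t^\circ\ge\bar u\bar v\,\Phi_t-o(1)$. This is uniform in $t$ because there are finitely many regimes. The factor bound follows from (B.4) and $q_t\le a_t$, since clipping keeps the estimator polynomially bounded.

**Step 3: the loading score.** Let $\rho=\varepsilon+T^{1/2}/p$, which is polynomially small. Insert (B.2) into $S=\sum_t\hat\Psi_t\tilde C\tilde F_t^\top$. Each of the following errors is $O_\prec(m\rho)$.

(a) Replacing $\tilde F_t$ with $F_t$ costs $O_\prec(Tp^{1/2})$, and the remainders in (B.2) cost $O_\prec(Tp\omega)$.

(b) The sums $\sum_tW_tRg_tF_t^\top$ and $\sum_t(\Psi_t-\Psi_t^\circ)CF_t^\top$ are $O_\prec(T^{1/2}p)$ and $O_\prec(m\varepsilon)$, by (F3). Indeed, flipping the sign of $E_t$ flips the $t$th term and no other.

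(c) To bound $x_t^\top\Psi_{tj}C$, first replace $\Psi_{tj}$ with $\Psi^\circ_{tj}$, at cost $O_\prec(pT^{-1/2}\varepsilon)$. The summand $s=t$ in $x_t$ then contributes $O_\prec(p/T)$. The rest of $x_t$ is independent of $N_t$ and contributes $O_\prec((p/T)^{1/2})$, by (F1) for the left Haar factor of $N_t$. Thus $x_t^\top\Psi_{tj}C\prec pT^{-1/2}\varepsilon$, and the sums over $j$ in (B.2) contribute $O_\prec(m\varepsilon)$ in total.

(d) By (D.1) and (F3), $\sum_tF_tF_t^\top\otimes(W_t-\mathbb EW_t^\circ)\prec Tp^2\varepsilon$. Replacing $W_t$ with $\mathbb EW_t^\circ$ in $\sum_tW_t\Lambda_1F_tF_t^\top$ therefore costs $O_\prec(m\varepsilon)$.

With $\mathcal J=\sum_ta_t^\circ F_tF_t^\top$, we conclude that
$$S=\sum_t\Psi_t^\circ CF_t^\top-U^{-1}\Lambda_1\mathcal J/\bar u+O_\prec(m\rho).$$

**Step 4: the risk.** We have $S\prec m$, $\mathcal J^{-1}\prec(Tp^2)^{-1}$ and $\sum_t\hat a_t\tilde F_t\tilde F_t^\top=\mathcal J+O_\prec(Tp^2\varepsilon)$. The term $\Lambda_1$ in Lemma B.1 therefore cancels, leaving
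$$\hat R-R=\Xi+O_\prec\big(\rho(Tp)^{-1/2}\big),\qquad \Xi=\bar u\,U\sum_t\Psi_t^\circ CF_t^\top\mathcal J^{-1}.$$
The matrices $U^{1/2}\Psi_t^\circ V^{1/2}$ are independent, with centered uncorrelated entries of variance $q_t^\circ/(\bar u\bar v)$. Using $\mathrm{Tr}\,U=p_1$, $\mathbb E(C^\top V^{-1}C)=\bar vI$ and $q_t^\circ\le a_t^\circ$, we get
$$\mathbb E\|\Xi\|_F^2=\bar up_1\mathrm{Tr}\Big(\mathcal J^{-1}\sum_tq_t^\circ F_tF_t^\top\,\mathcal J^{-1}\Big)\le\bar up_1\mathrm{Tr}(\mathcal J^{-1})\le(1+o(1))\mathcal R_R.$$
The remainder is negligible because $1/\mathcal R_R\prec Tp$. The loss is bounded, and outside a negligible event it is at most $(1+o(1))\|\hat R-R\|_F^2$. This proves the bound for $\hat R$. Transposing Steps 3 and 4 proves the bound for $\hat C$. ∎

## E Proofs of Theorem 3.2 and Theorem 2.2(2)

We first construct a least favorable noise law. The energy argument in Step 2 follows the method of Ben Arous and Guionnet (1997).

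**Lemma E.1.** *Let $\mu$ be compactly supported with $\Phi(\mu)<\infty$. For large $p$, there are Lipschitz probability densities on $\mathbb R^{p_1\times p_2}$ that are invariant under left and right orthogonal transformations and supported in*
$$\{N:\ \|N\|\le\sqrt{p_2}\log p,\ \ d(\mu_N,\mu)\le\delta_p\},\qquad \delta_p\to0.$$
*Their Fisher information matrices for location are $\iota_pI$, where $\iota_p\to\Phi(\mu)$.*

*Proof.* Truncating $f$ near zero, mollifying and renormalizing approximates both $\mu$ and $\Phi(\mu)$. By a diagonal argument, it suffices to treat a smooth $f$ with compact support in some interval $(r,1/r)$, with a fixed tolerance $2\delta$ and a norm bound $O(\sqrt{p_2})$.

Let $h(x)=\int\log|x^2-y^2|f(y)\,dy$. This function is smooth, Lipschitz and bounded below. Its derivative is $2\,\mathrm{p.v.}\!\int\varrho(y)(x-y)^{-1}dy$, which represents $\mathcal L_0$ and hence equals $\xi$. Put
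$$Q(x)=(p_1-1)h(x)+(p_2-p_1)\log\max(x,r)+p_2(x-1/r)_+ .$$
Give $Y=N/\sqrt{p_2}$ the density proportional to $e^{-\mathcal H(Y)}$, where $\mathcal H(Y)=\sum_iQ(x_i)$ and the $x_i$ are the singular values of $Y$.

The singular value Jacobian is $\prod_{i<j}|x_i^2-x_j^2|\prod_ix_i^{p_2-p_1}$. The unordered $x_i$ therefore have density

$$Z^{-1}\exp\Big\{\sum_{i<j}k(x_i,x_j)\Big\}\prod_i\beta(x_i),\qquad k(x,y)=\log|x^2-y^2|-h(x)-h(y)+\int h\,d\mu, \tag{E.1}$$

where $0\le\beta\le1$ and $\beta=1$ on $[r,1/r]$. Since $\iint k\,d\mu\,d\mu=0$, Jensen's inequality under $\mu^{\otimes p_1}$ gives $\log Z\ge-p_1\int f\log f$.

*Step 1: the norm.* Given the other singular values, $x_1$ has density proportional to $|P(x)|e^{-Q(x)}$, where $P$ is a polynomial of degree at most $2p_2$. Expanding $P$ in Legendre polynomials on $[0,1]$ shows that
$$|P(x)|\le\{K_1(1+x)\}^{2p_2}\int_0^1|P|.$$
Moreover, $Q\le K_2p_2$ on $[0,1]$, and $Q(x)\ge p_2(x-K_2)$ for all $x\ge0$. The conditional density is thus at most $\exp\{p_2(K_3+2\log(1+x)-x)\}$. Hence $P(\|Y\|>K_4)\to0$ for some constant $K_4$.

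*Step 2: the spectrum.* For every law $\lambda\ne\mu$ on $[0,K_4]$, we have $\iint k\,d\lambda\,d\lambda<0$, possibly $-\infty$. This is the strict positivity of the logarithmic energy of a nonzero, compactly supported signed measure of mass zero (Saff and Totik, 1997, Lemma I.1.8), applied in the variable $x^2$.

The continuous kernels $k_M=\max(k,-M)$ decrease to $k$. By compactness, there are $M,\eta>0$ such that $\iint k_M\,d\lambda\,d\lambda\le-\eta$ whenever $d(\lambda,\mu)\ge\delta$. If $\mu_N$ is such a law, then
$$\sum_{i<j}k(x_i,x_j)\le-\eta p_1^2/2+Mp_1/2.$$
Together with (E.1), the bound on $Z$ and Step 1, this gives $d(\mu_N,\mu)\to0$ in probability.

*Step 3: the information.* Almost everywhere, $\|\nabla\mathcal H\|_F^2=\sum_iQ'(x_i)^2$. The functions $Q'/p_2$ are uniformly bounded and converge uniformly to $\psi^\mu$ on $(r,1/r)$. By Step 2 and Lemma C.1,
$$\|\nabla\mathcal H\|_F^2/(p_1p_2^2)\to\Phi(\mu)\quad\text{in }L^1.$$

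Let $\zeta(z)=\min\{1,(1-z)_+\}$, and put
$$\chi(Y)=\zeta(\|Y\|-K_4)\,\zeta\big(d(\mu_N,\mu)/\delta-1\big).$$
By Mirsky's inequality, $\chi$ is $(1+1/\delta)$-Lipschitz in Frobenius norm. It equals one with probability tending to one. The density proportional to $\chi^2e^{-\mathcal H}$ has the required support, and its average Fisher information per entry of $N$ is
$$\iota_p=\frac{\mathbb E\|\chi\nabla\mathcal H-2\nabla\chi\|_F^2}{p_1p_2^2\,\mathbb E\chi^2}\to\Phi(\mu),$$
where the expectations refer to the law before the cutoff. Invariance under signed permutations of rows and columns makes the information matrix a multiple of the identity. ∎

For Theorem 3.2, draw the $N_t$ independently from the laws of Lemma E.1, with informations $\iota_t=\Phi_t+o(1)$.

*Proof of Theorem 3.2(2).* Perturb the entries of $F_t$ independently, with density proportional to $\cos^2\{\pi z/(2\log p)\}$ on $|z|\le\log p$. This prior has Fisher information $\pi^2/\log^2p$. Treat $(R,C)$ as observed. The information in the data about entry $(i,j)$ is
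$$\iota_t\,\mathbb E\big[(R^\top U^{-1}R)_{ii}(C^\top V^{-1}C)_{jj}\big]=\iota_t\bar u\bar v.$$
The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for each entry below by $(\iota_t\bar u\bar v+\pi^2/\log^2p)^{-1}$. Summing over entries proves the claim. ∎

*Proof of Theorem 2.2(2).* The preceding argument did not use $T\le p^{2-c}$. Apply it with $U=I$, $V=I$ and $\mu_s=\mu$. Let the unperturbed $F_s/p$ cycle through the $k_1k_2$ matrix units.

Projecting the estimator onto the support of the prior cannot increase its loss, and it bounds the loss by $O(\log^2p)$. By the matrix Hoeffding inequality, $\|\sum_sF_s\otimes E_s\|\le m\log^3p$ outside an event of probability $O(1/p)$. All other required bounds hold surely. Removing that event changes the Bayes risk by $o(1)$. Hence some realization of $(F_s,E_s)_{s\le T}$ satisfies all the requirements and has risk at least $k_1k_2/\Phi(\mu)-o(1)$.

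For an estimator $\check S_t$ of the common component, apply this result to $R^\top\check S_tC$, whose loss is no larger. ∎

*Proof of Theorem 3.2(1).* Reveal $C$ and the factors, and let $S$ be the gradient of the log-likelihood with respect to $R$. Independence across periods gives
$$\mathbb E[\mathrm{Vec}(S)\mathrm{Vec}(S)^\top\mid R]=\mathcal K\otimes U^{-1},\qquad \mathcal K=\bar v\sum_t\iota_tF_tF_t^\top.$$
Let $\hat P$ be any estimated projection of rank $k_1$, with loss $\ell$. Define
$$Y=P_\perp UP_\perp\hat PR\,\mathcal K^{-1}.$$

Complete $R$ to a Haar orthogonal matrix. Integrate by parts along each rotation that mixes a column of $R$ with a complementary column. Haar measure is invariant and the likelihood is Lipschitz, so $\mathbb E\,\mathrm{Tr}(Y^\top S)=-\mathbb E\,\mathrm{div}\,Y$. Here $\mathrm{div}\,Y$ is the trace, on $\{H:P_\perp H=H\}$, of the derivative
$$H\mapsto\big(-HR^\top UP_\perp\hat PR-P_\perp UHR^\top\hat PR-P_\perp URH^\top\hat PR+P_\perp UP_\perp\hat PH\big)\mathcal K^{-1}.$$

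We have $\|P_\perp\hat PR\|_F^2\le\ell$, and $I-R^\top\hat PR$ is positive semidefinite with trace $\ell$. The first term therefore has trace $O(p\sqrt\ell)\,\mathrm{Tr}(\mathcal K^{-1})$. The second has trace $-\mathrm{Tr}(P_\perp U)\,\mathrm{Tr}(R^\top\hat PR\,\mathcal K^{-1})$. The last two have traces $O(\mathrm{Tr}(\mathcal K^{-1}))$. With $z=p_1\mathrm{Tr}(\mathcal K^{-1})$, it follows that
$$\mathbb E\,\mathrm{Tr}(Y^\top S)=z\{1+O(\sqrt{\mathbb E\ell}+1/p)\}.$$

On the other hand, the Cauchy–Schwarz inequality gives
$$\{\mathbb E\,\mathrm{Tr}(Y^\top S)\}^2\le\mathbb E\ell\cdot\mathbb E\|UP_\perp S\mathcal K^{-1}\|_F^2=\mathbb E\ell\cdot z\{1+O(1/p)\}.$$

Note that $z=(1+o(1))\mathcal R_R\to0$. If $\mathbb E\ell\ge z$, there is nothing to prove. Otherwise $\mathbb E\ell\to0$, and the two displays give $\mathbb E\ell\ge(1-o(1))z$. The argument for $C$ is symmetric. ∎
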